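\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bt}{\bar\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}

\title{The fluctuations of the theta function of $G_{n,1/2}$,\\ and threshold tests for planted cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that with high probability the Lov\'asz theta function of $G_{n,1/2}$ differs from $\sqrt n$ by at most $n^{-1/2}\log^C n$, and that the exponent $-1/2$ cannot be improved. The best previous estimate was $(1+o(1))\sqrt n$. We also give an explicit matrix that approximates every optimal certificate, with relative error $n^{-1/2}\log^C n$ in Frobenius norm.

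Feige and Grinberg asked whether a planted clique much smaller than $\sqrt n$ could shift the theta function by more than its random fluctuations, and so be detected. We show that this does not happen for cliques of size at most $\sqrt n/\log^C n$. In this range, no test that compares the exact value of the theta function with a threshold has a non-vanishing advantage.
\end{abstract}

\tableofcontents

\section{Introduction}

The theta function of Lov\'asz~\cite{Lov79} is the basic semidefinite relaxation of the maximum clique problem. On a random graph its value is about $\sqrt n$, while the largest clique has logarithmic size. It is usually concluded that the theta function cannot find planted cliques of size below $\sqrt n$. But the value can be computed to very high precision, and its leading term says nothing about the information in the later digits. This paper studies those digits.

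\subsection{Background on the theta function}

As in~\cite{FG25}, we work with $\bt(G)=\vartheta(\bar G)$, the version that bounds the clique number. The two versions have the same distribution on $G_{n,1/2}$.

\begin{definition}
A \textbf{certificate} for a graph $G$ on $[n]$ is a real symmetric matrix $M$ that equals $1$ on the diagonal and on the edges of $G$. The number $\bt(G)$ is the minimum of the largest eigenvalue $\lambda_1(M)$ over all certificates.
\end{definition}

Let $J$ be the all-ones matrix. Call $X$ \emph{feasible} for $G$ if $X\succeq0$, $\tr X=n$, and $X$ vanishes on the non-edges of $G$. Its \emph{value} is $\ip JX/n$. Lov\'asz~\cite{Lov79} proved that $\bt(G)$ is the maximum value of a feasible matrix, and that
\begin{equation}\label{eq:lovasz}
\bt(G)\,\bt(\bar G)\ge n .
\end{equation}

Juh\'asz~\cite{Juh82} showed that $\bt(G)\le(2+o(1))\sqrt n$ for $G\sim G_{n,1/2}$. Feige and Grinberg~\cite{FG25} proposed filling the free entries of $M$ with those of a spectral function of the adjacency matrix. They gave heuristic evidence that this achieves $1.55\sqrt n$. Potechin and Xu~\cite{PX26} then proved that $\bt(G)=(1+o(1))\sqrt n$.

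\subsection{Motivation: the planted clique problem}

Let $K$ be a uniformly random set of $k$ vertices, and let $G_K$ be $G\sim G_{n,1/2}$ with all pairs in $K$ added as edges. The distribution of $G_K$ is denoted by $G_{n,1/2,k}$. The clique can be found in polynomial time when $k=\Omega(\sqrt n)$~\cite{AKS98,FK00}.

Feige and Grinberg~\cite[Section 1.2]{FG25} point out two ways in which the theta function might work for a size such as $k=n^{0.4}$. First, the clique might shift $\bt$ by an amount that is tiny but still exceeds the fluctuations of $\bt$. Second, some statistic of the optimal certificate might reveal the clique. Deciding the first possibility requires both an upper bound on the shift and a lower bound on the fluctuations.

\subsection{Our results}

In the following theorems, $C$ is a sufficiently large absolute constant. \emph{With high probability} means with probability $1-o(1)$.

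\begin{theorem}\label{thm:value}
Let $G\sim G_{n,1/2}$.
\begin{enumerate}
\item With high probability $|\bt(G)-\sqrt n|\le n^{-1/2}\log^C n$. The same holds for $\bt(G_K)$ if $k=o(\sqrt n)$.
\item $\sup_t\PP\big[\,|\bt(G)-t|\le n^{-1/2}\log^{-C}n\,\big]=o(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:planted}
If $k\le\sqrt n/\log^C n$, then
\[
\sup_t\big|\PP[\bt(G)\le t]-\PP[\bt(G_K)\le t]\big|=o(1).
\]
\end{theorem}

Theorem~\ref{thm:planted} rules out the first possibility, up to a polylogarithmic factor in $k$. It concerns the exact value of $\bt$, with no rounding or added noise.

For a symmetric matrix $Z$, write $Z=Z_+-Z_-$ for its decomposition into positive and negative parts, and $|Z|=Z_++Z_-$.

\begin{theorem}\label{thm:certificate}
There is an explicit symmetric matrix $Z_*=Z_*(G)$, whose spectrum follows the semicircle law on $[-2,2]$, such that with high probability every optimal certificate $M$ for $G\sim G_{n,1/2}$ satisfies
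\[
\Big\|M-\sqrt n\Big(I-\frac{3\pi}{4}(Z_*)_-\Big)\Big\|_F\le\sqrt n\,\log^C n .
\]
If $k=o(\sqrt n)$, the same holds for every optimal certificate for $G_K$, with the same matrix $Z_*(G)$.
\end{theorem}

The Frobenius norm of $M$ is of order $n$. So asymptotically, half of the eigenvalues of $M/\sqrt n$ equal $1$, and the others form a quarter-circle on $[1-3\pi/2,\,1]$.

\subsection{Related work}

Concentration of $\bt$ around its median was studied by Coja-Oghlan~\cite{CO05}, and by Arora and Bhaskara~\cite{AB11}, who obtained a window of polylogarithmic width. Lower bounds for semidefinite hierarchies~\cite{FK03,BHK19} show that their values on $G_{n,1/2}$ are large. They do not compare the distributions of these values in the two models.

The closest work is~\cite{PX26}. Its certificate is a spectral function of a combination of graph matrices~\cite{AMP20}, and it identifies Chebyshev polynomials with concatenations of shapes. Our chains and blocks are essentially its backbone and correction shapes, and our fixed point equation is of the same kind as its iteration. A recursive use of spectral functions and masking was suggested earlier in~\cite{FG25}.

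We add two things. One is an estimate that remains accurate for shapes with nearly $n^{1/3}$ vertices. This is the scale familiar from non-backtracking walks in Wigner matrices~\cite{FS10}. The other is a stability theory for the true optimum. The proofs also use standard tools: integration by parts on the cube, random colorings of graph matrices as in~\cite{AMP20}, column selection~\cite{FKV04}, and Marton's coupling~\cite{Mar96}.

\subsection{Our approach}

Let $A$ be the $\pm1$ adjacency matrix, let $\circ$ be the entry-wise product, and let $c_0=8/(3\pi)$. Suppose that
\begin{equation}\label{eq:fixed}
Z=A\circ\big(|Z|+c_0J/\sqrt n\big),\qquad |Z|_{ii}=c_0\ \text{ for all } i .
\end{equation}
Then $\frac2{c_0}Z_++J/\sqrt n$ vanishes on the non-edges, and $\frac2{c_0}Z_-+J/\sqrt n$ vanishes on the edges. These are nearly optimal solutions for $G$ and for $\bar G$. The proof has four steps.

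\begin{enumerate}
\item We solve~\eqref{eq:fixed} up to a polylogarithmic error in Frobenius norm (Appendix~\ref{sec:fixed}). The solution is a series whose squared coefficients are the law of a subcritical branching process.
\item We show that a matrix supported on the edges cannot nearly lie in the positive eigenspace of $Z$, even after a low rank change, unless it is concentrated on a few rows and columns or has a large trace (Appendices~\ref{sec:poly} and~\ref{sec:structure}). The basic inequality is proved for low degree polynomials in $A$. The power method and concentration of measure then extend it to all matrices.
\item We deduce that all optimal solutions, with or without the planted clique, are at polylogarithmic distance from the explicit one (Appendix~\ref{sec:stability}).
\item We show that planting the clique increases $\bt$ by less than adding about $n/\log n$ random edges does (Appendix~\ref{sec:proofs}). No test can detect these random edges, so monotonicity gives Theorem~\ref{thm:planted}.
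\end{enumerate}

\subsection{Discussion}

We treat only edge probability $1/2$, and we make no attempt to optimize $C$. It is natural to expect that $\sqrt n(\bt(G)-\sqrt n)$ has a Gaussian limit, and that Theorem~\ref{thm:planted} holds for all $k=o(\sqrt n)$. We prove neither statement.

Theorem~\ref{thm:planted} extends at once to tests that accept on a bounded number of intervals, but it does not cover arbitrary functions of the real number $\bt(G)$. Theorem~\ref{thm:certificate} shows that the clique barely moves the certificate, but it does not exclude the second possibility of~\cite{FG25} for arbitrary statistics.

\appendix

\section{Notation and basic tools}

The matrix $A$ has zero diagonal, and $\bar E$ is the set of positions where it equals $-1$. Let $u=\mathbf 1/\sqrt n$ and $\Pi=I-uu^T$. For a set $T$ of vertices, $P_T$ is the coordinate projection. For a set $\Omega$ of positions, $M_\Omega$ is $M$ with all other entries set to zero.

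We write $\|\cdot\|$ for the operator norm and the Euclidean norm. Distances between matrices (``within $\varepsilon$'') are in Frobenius norm. For a random scalar, vector or matrix, $\|M\|_2=(\E\|M\|_F^2)^{1/2}$. The notation $\tO$ hides powers of $\log n$. \emph{With overwhelming probability} means with probability $1-n^{-\omega(1)}$. From now on, $c$ and $C$ denote positive constants that may change from line to line.

Let $\mu$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials satisfy $p_0=1$, $p_1=x$ and $xp_a=p_{a+1}+p_{a-1}$.

For a pair $e$, let $\partial_eM$ be the coefficient of $A_e$ in the multilinear expansion of $M$. The derivative of a product is the sum, over nonempty sets $I$ of factors, of $(-2A_e)^{|I|-1}$ times the product in which the factors in $I$ are differentiated. We use the following standard facts, mostly without further mention. See~\cite{OD14} for the tools behind the first two.

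\begin{enumerate}
\item If $M$ has degree $d$, then $\sum_e\|\partial_eM\|_2^2\le d\|M\|_2^2$. If each $g_e$ does not depend on $A_e$, then $\E[A_eg_eM]=\E[g_e\partial_eM]$. If moreover the $g_e$ have degree at most $d$, then
\begin{equation}\label{eq:skor}
\Big\|\sum_eA_eg_e\Big\|_2^2\le(d+1)\sum_e\|g_e\|_2^2 .
\end{equation}
\item (Hypercontractivity.) A polynomial $M$ of constant degree has size $\tO(\|M\|_2)$ with overwhelming probability. If $M$ has degree $O(\log n)$, its $L^4$ norm is at most $n^{O(1)}\|M\|_2$. Hence an event of probability $n^{-\omega(1)}$ carries an $n^{-\omega(1)}$ fraction of $\|M\|_2^2$. So bounds that hold with overwhelming probability, for factors that are always $n^{O(1)}$, may be used inside second moments of such polynomials.
\item A Lipschitz function, applied to symmetric matrices, is Lipschitz in Frobenius norm. A smooth function whose derivative has compact support is also Lipschitz in operator norm.
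\end{enumerate}

\section{Solving the fixed point equation}\label{sec:fixed}

\subsection{Chains and their products}

\begin{definition}
A \textbf{chain} $\beta$ of size $|\beta|=m\ge0$ is a graph on $\{0,\dots,m\}$ that contains the path $0,1,\dots,m$ and has no two edges $\{s,t\},\{s',t'\}$ with $s<s'<t<t'$. It is a \textbf{block} if $m\ge1$ and it contains the \textbf{root edge} $\{0,m\}$.
\end{definition}

Every chain is a concatenation of blocks in a unique way. Deleting the root edge is a bijection between blocks of size at least $2$ and chains with at least two blocks.

A \emph{copy} of $\beta$ from $i$ to $j$ is an injective labeling by $[n]$ in which $0$ gets label $i$ and $m$ gets label $j$. We identify a copy $P$ with its set of edges, and write $\chi_P=\prod_{e\in P}A_e$. Define
\[
\Phi(\beta)_{ij}=n^{-|\beta|/2}\sum_{P\text{ a copy of }\beta\text{ from }i\text{ to }j}\chi_P ,
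\]
and extend $\Phi$ linearly to $g\in\ell^2(\text{chains})$. The chain of size $0$ is denoted by $\mathsf 1$, and $\Phi(\mathsf 1)=I$.

A chain has only one Hamiltonian path from $0$ to $m$, because a path that jumps over vertices is trapped when it returns for them. So the edges and the two ends of a copy determine both the chain and the labeling. It follows that different chains give orthogonal entries, and
\begin{equation}\label{eq:contraction}
\|\Phi(g)\|_2\le\sqrt n\,\|g\| .
\end{equation}

We write $\otimes$ for concatenation. Call $f$ \emph{symmetric} if it is real, supported on blocks, and invariant under reversal. For such $f$, let $s_fg=f\otimes g+\iota_fg$, where $\iota_f\mathsf 1=0$ and $\iota_f(\alpha\otimes\beta)=f_\alpha\beta$ for a block $\alpha$. Then $\|s_f\|\le2\|f\|$. If $\|f\|=1$, then $p_a(s_f)\mathsf 1=f^{\otimes a}$.

\begin{lemma}\label{lem:product}
Let $1\le D\le L\le cn^{1/3}$. Let $f$ be symmetric and supported on sizes at most $D$, and let $g$ be supported on sizes at most $L$. Suppose that all chains in the two supports have maximum degree at most $\Delta$.
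\begin{enumerate}
\item $\|\Phi(f)\Phi(g)-\Phi(s_fg)\|_2\le CD\sqrt{\Delta L}\,\|f\|\|g\|$.
\item $\E\,\Phi(f)_{ij}^4\le Cn^{-2}\|f\|^4$.
\item Suppose that $L=O(1)$. Let $\Upsilon_{ijl}$ be the part of $\Phi(f)_{ij}\Phi(g)_{jl}$ that comes from pairs of copies sharing a vertex other than $j$. Then $\sum_{i,j,l}\|\Upsilon_{ijl}\|_2^2=O(\|f\|^2\|g\|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $(i,l)$ entry of $\Phi(f)\Phi(g)$ is a sum over a vertex $j$, a copy $P$ of a block from $i$ to $j$, and a copy $Q$ of a chain from $j$ to $l$. The summand is $f_Pg_Qn^{-(|P|+|Q|)/2}\chi_\Gamma$, where $\Gamma=P\triangle Q$.

Call a vertex shared by $P$ and $Q$ \emph{erased} if it is isolated in $\Gamma$ and differs from $i$ and $l$. Let $V$ be the set of the other shared vertices, and let $b=|V|$. An erased vertex has the same neighbors in $P$ and in $Q$. So each component of $P-V$ is either wholly erased or disjoint from $Q$, and likewise for $Q-V$.

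A \emph{piece} of $P$ is an edge inside $V$, or a component of $P-V$ together with its incident edges. By outerplanarity and the Hamiltonian path, $P$ has at most $4b$ pieces, and so does $Q$. The sets $P\setminus Q$ and $Q\setminus P$ are unions of pieces.

\emph{A general bound.} The \emph{type} of $(P,Q)$ is $(i,l,V,P\setminus Q,Q\setminus P)$. Consider a class of pairs with $|V|=b$. Suppose that in this class there are at most $N_1$ choices for $V$ given $(i,l,\Gamma)$. Suppose also that there are at most $N_2$ choices for the positions of $V$ in the first chain, and $N_3$ in the second. Then the class contributes a matrix whose squared $\|\cdot\|_2$ norm is at most
\begin{equation}\label{eq:count}
C^b\,N_1N_2N_3\,n^{2-b}\,\|f\|^2\|g\|^2 .
\end{equation}
Indeed, at most $2^{8b}N_1$ types give the same $(i,l,\Gamma)$. So it suffices to sum the squared coefficients of the types. Within a type, each of $P$ and $Q$ determines the other. By Cauchy--Schwarz, the squared coefficient is at most $(\sum_Pf_P^2n^{-|P|})(\sum_Q|g_Q|^2n^{-|Q|})$, where $P$ and $Q$ range separately over the copies that occur in the type. Each triple $(P,Q,V)$ arises here for at most $2^{8b}$ types. For given chains and positions, there are at most $n^{|P|+|Q|+2-b}$ such triples. This proves~\eqref{eq:count}.

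\emph{An anchor in $V$.} We split the pairs according to the root edge $ij$ of $P$.
\begin{itemize}
\item Case I: $ij\notin Q$. Then $j\in V$. Its positions in $P$ and $Q$ are fixed, and it is one of at most $2\Delta$ neighbors of $i$ in $\Gamma$.
\item Case II: $ij\in Q$. Then $i\in V$. Its position in $P$ is fixed, and in $Q$ it is one of at most $\Delta$ neighbors of the start.
\end{itemize}
Every further vertex of $V$ multiplies $N_1N_2N_3$ by at most $CDL^2$. So the pairs with $b\ge3$ contribute at most
\[
\sum_{b\ge3}\sqrt{C\Delta n\,(CDL^2/n)^{b-1}}\;\|f\|\|g\|\le CD\sqrt{\Delta L}\,\|f\|\|g\| .
\]

\emph{The case $b=2$.} Let $v$ be the second vertex of $V$. In Case I, either $v=i$, or the component of $i$ in $P-V$ is disjoint from $Q$. This component is adjacent to $v$, since $P-j$ is connected. So $v$ is among the first $D+1$ vertices of a breadth-first search of $\Gamma-j$ from $i$.

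In Case II, either $v=j$, or the component of $j$ in $P-V$ is erased and adjacent to $v$. So $v$ is among the first $D+1$ vertices of a breadth-first search of $Q-i$ from its start. In both cases $N_1N_2N_3\le C\Delta D^2L$, as required.

\emph{The case $b=1$.} In Case I the copies share only $j$. These pairs give exactly $\Phi(f\otimes g)$. In Case II all of $P-i$ is erased, so $P$ reversed is the first block of $Q$. Summing over the erased labels gives $\Phi(\iota_fg)$, except that each term is multiplied by a factor in $[1-DL/n,1]$. By~\eqref{eq:contraction}, the error is at most $DLn^{-1/2}\|f\|\|g\|$. This proves part 1.

For part 2, use the same count for two copies from a fixed $i$ to a fixed $j$. Both ends belong to $V$, and their labels are not summed. This gives $\|\Phi(f)_{ij}^2\|_2\le\sum_{b\ge2}(C^bL^{3(b-2)}n^{-b})^{1/2}\|f\|^2\le C\|f\|^2/n$.

For part 3, treat $j$ as a third fixed vertex that always belongs to $V$. Pairs with $b=1$ share only $j$. The others contribute $O(n^{2-b})$ by~\eqref{eq:count}.
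\end{proof}

\subsection{The absolute value}

Let $d=n^{1/3}/\log^3n$. Call a symmetric unit vector $\zeta$ \emph{light} if it is supported on blocks of size at most $d$ and maximum degree at most $\log^2n$, and
\[
\sum_\alpha\zeta_\alpha^2|\alpha|=O(1),\qquad\sum_\alpha\zeta_\alpha^2|\alpha|^3=O(\log n).
\]

\begin{proposition}\label{prop:abs}
If $\zeta$ is light and $|t|\le2$, then $\big\|\,|\Phi(\zeta)-t|-\Phi(|s_\zeta-t|\mathsf 1)\big\|_2=\tO(1)$. The power of $\log n$ in this bound is absolute. Moreover, the spectral distribution of $\Phi(\zeta)$ tends to $\mu$ in probability.
\end{proposition}

\begin{proof}
Write $Z=\Phi(\zeta)$ and $s=s_\zeta$. Let $z=t+i\eta$ with $\eta\ge\eta_0=(\log n)/d$. Let $m$ solve $m+1/m=z$ with $|m|<1$. Then $1-|m|^2\ge\eta|m|$ and $|m|\le1/\eta$. Also
\[
g:=(z-s)^{-1}\mathsf 1=\sum_{a\ge0}m^{a+1}\zeta^{\otimes a},\qquad\|g\|^2\le1/\eta,\qquad\sum_\beta|\beta||g_\beta|^2=O(|m|^2/\eta^2).
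\]
Let $g'$ be the restriction of $g$ to sizes at most $cn^{1/3}$. We have $\sum_\alpha\zeta_\alpha^2e^{|\alpha|/d}\le1+O(1/d)$, and $\eta_0d\to\infty$. So Markov's inequality for $e^{|\beta|/d}$ gives $\|g-g'\|\le n^{-\omega(1)}|m|^3$.

Split $\zeta$ and $g'$ into dyadic ranges of sizes. The part of $\zeta$ with sizes near $D$ has norm $\tO(D^{-3/2})$. Apply Lemma~\ref{lem:product}(1) to every pair of parts, with $\max(D,L)$ in place of $L$. This gives
\[
\|Z\Phi(g')-\Phi(sg')\|_2\le\tO(1)\Big(\sum_\beta|\beta||g_\beta|^2\Big)^{1/2}=\tO(|m|/\eta).
\]
Hence $\|(z-Z)\Phi(g')-I\|_2=\tO(|m|/\eta)$. Multiplying by $(z-Z)^{-1}$,
\begin{equation}\label{eq:resolvent}
\|(z-Z)^{-1}-\Phi(g)\|_2=\tO(|m|/\eta^2).
\end{equation}
Since $\tr\Phi(g)=nm$, this gives the semicircle law.

Now use the identity
\[
|x-t|=\frac2\pi\int_0^\infty\Big(1+\eta\operatorname{Im}\frac1{t+i\eta-x}\Big)\,d\eta .
\]
By~\eqref{eq:resolvent}, the range $\eta\ge\eta_0$ contributes an error $\tO(\int_{\eta_0}^\infty|m|\,d\eta/\eta)=\tO(1)$. The integral over $[0,\eta_0]$ differs from the constant $\eta_0$ by at most $\eta_0^2/|t+i\eta_0-x|$. By~\eqref{eq:contraction} and~\eqref{eq:resolvent}, this difference contributes $\tO(\sqrt n\,\eta_0^{3/2}+1)=\tO(1)$, both at $Z$ and at $s$.
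\end{proof}

\subsection{The solution}

Expand $|x|=\sum_ac_ap_a(x)$ in $L^2(\mu)$. The odd coefficients vanish, and
\[
c_{2j}=\frac{8(-1)^{j+1}}{\pi(2j-1)(2j+3)} .
\]
Thus $\sum_ac_a^2=1$, and $c_0$ is the constant in~\eqref{eq:fixed}. Replacing $2j$ by $2j+1$ gives a telescoping sum, so $\sum_aac_a^2\le80/(9\pi^2)<1$.

Define a symmetric vector $\xi$ recursively. Its coefficient on the single edge is $c_0$. If deleting the root edge of $\alpha$ leaves the blocks $\alpha_1,\dots,\alpha_a$, then $\xi_\alpha=c_a\prod_i\xi_{\alpha_i}$. Let $Z_*=\Phi(\xi)$. Multiplying entry-wise by $A$ adds the root edge, so
\begin{equation}\label{eq:series}
Z_*=A\circ\Big(\Phi\Big(\sum_ac_a\xi^{\otimes a}\Big)+c_0J/\sqrt n\Big).
\end{equation}
All blocks in the support of $\xi$ have an odd number of edges, so $Z_*$ is an odd function of $A$.

The numbers $\xi_\alpha^2$ are the law of a Galton--Watson tree with offspring distribution $(c_a^2)$, and $|\alpha|$ is its number of leaves. The tree is subcritical, so $\|\xi\|=1$ and its depth has an exponential tail. The maximum degree of $\alpha$ is at most $2(\text{depth}+1)$.

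As $c_a^2=O(a^{-4})$, the number of leaves has a finite second moment. Some node has more than $d$ children with probability $O(d^{-3})$. Off this event, the third moment of the number of leaves is $O(\log d)$, as one sees by expanding the cube at the root and using subcriticality. Hence $\PP[|\alpha|>d]=\tO(1/n)$.

Let $\hat\xi$ be the normalized restriction of $\xi$ to sizes at most $d$ and degrees at most $\log^2n$. We have shown that $\hat\xi$ is light and that $\|\hat\xi-\xi\|=\tO(n^{-1/2})$.

Let $\delta>0$ be a small constant, to be chosen in Appendices~\ref{sec:structure} and~\ref{sec:stability}. Let $\xi_0$ be the normalized restriction of $\xi$ to sizes below a constant, which is large enough that $\|\xi-\xi_0\|<\delta/2$. Put $Z_0=\Phi(\xi_0)$.

\begin{proposition}\label{prop:Z}
There is an absolute constant $C_1$ such that the following holds with $r=(\log n)^{C_1}$. There is a symmetric matrix $Z$, odd in $A$, with $\|Z-Z_0\|\le\delta$, such that with high probability each of
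\[
\|Z-Z_*\|_F,\qquad\|Z-A\circ(|Z|+c_0J/\sqrt n)\|_F,\qquad\|\diag|Z|-c_0I\|_F,\qquad\Big(\sum_{i,j}Z_{ij}^4\Big)^{1/4}
\]
is $o(r)$.
\end{proposition}

\begin{proof}
Write $\hat\xi-\xi_0=\delta'\zeta$, where $\delta'<\delta/2$ and $\zeta$ is light. Since $|s_\zeta\pm2|=2\pm s_\zeta$, Proposition~\ref{prop:abs} with $t=\pm2$ gives $\|(|\Phi(\zeta)|-2)_+\|_2=\tO(1)$. Clip the eigenvalues of $\Phi(\zeta)$ to $[-2,2]$, multiply by $\delta'$, and add $Z_0$. Call the result $Z$. Then $Z$ is within $\tO(1)$ of $\Phi(\hat\xi)$, and hence of $Z_*$, in the norm $\|\cdot\|_2$.

By Proposition~\ref{prop:abs} with $t=0$, the matrix $|Z|$ is within $\tO(1)$ of $\Phi(\sum_ac_a\hat\xi^{\otimes a})$. We may replace $\hat\xi$ by $\xi$ here, because $\|\hat\xi^{\otimes a}-\xi^{\otimes a}\|\le a\|\hat\xi-\xi\|$ and $\sum_aa^2c_a^2<\infty$. The second and third bounds now follow from~\eqref{eq:series}. The last one follows from Lemma~\ref{lem:product}(2). Markov's inequality completes the proof.
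\end{proof}

\section{An inequality for polynomial matrices}\label{sec:poly}

\subsection{Matrices of constant degree}

Let $\Phi_a=\Phi(\xi_0^{\otimes a})$, so that $\Phi_0=I$ and $\Phi_1=Z_0$. Write $Z_0=A\circ W$, where $W$ has zero diagonal and $W_e$ does not depend on $A_e$. Let $w_j$ be the $j$th column of $W$. Let $\Theta_a^{(j)}$ be the matrix with entries $\partial_{ij}(\Phi_a)_{il}$, indexed by $(i,l)$, with row $j$ equal to zero.

The implied constants in $O$, $\tO$ and $o$ in the next two lemmas may depend on $\xi_0$.

\begin{lemma}\label{lem:const}
For each fixed $a\ge1$, the following hold with overwhelming probability.
\begin{enumerate}
\item $\|\Phi_a\|=O(1)$. The entries of $\Phi_a$ are $\tO(n^{-1/2})$. The derivative $\partial_{ij}(\Phi_a)_{il}$ is $\tO(1/n)$ if $l\ne j$, and $\tO(n^{-1/2})$ if $l=j$.
\item The columns of $N_a=p_a(Z_0)-\Phi_a$ have norm $\tO(n^{-1/2})$. Also $\|N_a\|_2=O(1)$.
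\item $\|\Theta_a^{(j)}-w_j(\Phi_{a-1}e_j)^T\|=\tO(n^{-1/2})$ for all $j$.
\item For fixed $\gamma>0$ and continuous $g$, we have $\|P_T(g(Z_0)-\mu(g)I)P_T\|=o(1)$, uniformly over $|T|\le n^{1-\gamma}$.
\end{enumerate}
Moreover, on a set of inputs of overwhelming probability, $\|Z_0(A)-Z_0(A')\|_F=\tO(\sqrt{m/n})$ whenever $A$ and $A'$ differ in $m$ pairs.
\end{lemma}

\begin{proof}
The entry-wise bounds follow from second moments, symmetry and hypercontractivity.

For a fixed chain $\beta$, partition $[n]$ at random into one class for each vertex of $\beta$, and keep only the copies that respect the classes. Averaging over the partition gives a constant multiple of $\Phi(\beta)$. So it suffices to prove norm bounds for each partition, with overwhelming probability. The exceptional partitions contribute negligibly to the average.

For a fixed partition, the matrix of a chain is the product of the matrices of its blocks. The matrix of a block is $A\circ N$, where $N$ is the matrix of the block without its root edge. The signs that multiply $N$ are independent of $N$ and of the other blocks. By~\cite{BvH16} and Talagrand's concentration inequality, with overwhelming probability
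\begin{equation}\label{eq:bvh}
\|A\circ N\|\le C\big(\text{largest row or column norm of }N+\log n\cdot\max_{i,j}|N_{ij}|\big).
\end{equation}
Induction on the size gives part 1. The same recursion gives the last assertion, since $\|(A-A')\circ N\|_F\le C\sqrt m\max|N_{ij}|$.

Lemma~\ref{lem:product}(1) and the recurrence for $p_a$ give $\|N_a\|_2=O(1)$. Symmetry and hypercontractivity give the rest of part 2.

For part 3, consider the copies from $i$ to $l$ that contain the edge $ij$. Those in which $ij$ is the root edge of the first block give $W_{ij}(\Phi_{a-1})_{jl}$. By Lemma~\ref{lem:product}(3) and symmetry in $j$, the error here has Frobenius norm $\tO(n^{-1/2})$. In the other copies, $j$ is interior to the first block. For a fixed partition these give $(A\circ N)M$, where $\|M\|=O(1)$ and the entries of $N$ are $\tO(1/n)$. Now apply~\eqref{eq:bvh}.

For part 4, fix a partition and unit vectors $x,y$. Condition on all signs except the root signs of the first block. Then $x^T(A\circ N)My$ is subgaussian with parameter $\tO(n^{-1/2})$. A union bound over sets $T$ and over nets gives $\|P_T\Phi_aP_T\|=\tO(\sqrt{|T|/n})$. By part 2, the same bound holds for $p_a(Z_0)$. Since $\|Z_0\|=O(1)$, polynomial approximation finishes the proof.
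\end{proof}

Call a random symmetric matrix \emph{fresh} if it equals $A\circ h$, where $h$ is a polynomial of degree $O(\log n)$ with zero diagonal, and $h_e$ does not depend on $A_e$.

\begin{lemma}\label{lem:moments}
Let $g_1,g_2$ be continuous functions of polynomial growth, evaluated at $Z_0$. Let $F$ be a deterministic symmetric matrix.
\begin{enumerate}
\item If $F$ is diagonal or $Fu=0$, then
\[
\E\ip F{g_1Fg_2}=\mu(g_1)\mu(g_2)\|F\|_F^2+\big(\mu(g_1g_2)-\mu(g_1)\mu(g_2)\big)\frac{(\tr F)^2}n+o(\|F\|_F^2).
\]
\item For every $\eta>0$ there is $C'$ such that the following holds for large $n$. Let $H$ be fresh, let $\varrho=\diag(Z_0H)$, and let $\epsilon=\eta\|H\|_2+C'\|\varrho\|_2$. Then
\[
|\E\ip H{g_1Fg_2}|\le\epsilon\|F\|_F,\qquad\big|\E\ip H{g_1Hg_2}-\mu(g_1)\mu(g_2)\|H\|_2^2\big|\le\epsilon\|H\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By polynomial approximation we may take $g_1=p_a$ and $g_2=p_b$.

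\emph{Part 1.} By symmetry, $\E N_a^TN_a$ is a combination of $I$ and $uu^T$ with trace $O(1)$. So $\|N_aF\|_2=o(\|F\|_F)$, and we may replace $p_a(Z_0),p_b(Z_0)$ by $\Phi_a,\Phi_b$. If $a=0$ or $b=0$, the formula is now exact.

Otherwise the expression is $\sum F_{ij}F_{kl}\,\E[(\Phi_a)_{ik}(\Phi_b)_{lj}]$, with $i\ne k$ and $l\ne j$. Only two copies with the same edges contribute. So the expectation is $O(n^{1-v})$, where $v=|\{i,j,k,l\}|$. When $i=j$ and $k=l$, it equals $1_{a=b}/n+O(n^{-2})$. This gives the trace term. By Cauchy--Schwarz, every other pattern contributes $O(n^{-1/2}\|F\|_F^2)$.

\emph{Part 2.} Write $(N_a)_{ik}=A_{kj}\partial_{kj}(N_a)_{ik}+N'_{ikj}$. Then
\[
(N_aH)_{ij}=\sum_kA_{kj}N'_{ikj}h_{kj}+\sum_k\partial_{kj}(N_a)_{ik}h_{kj}.
\]
Bound the first sum by~\eqref{eq:skor} and the column norms of $N_a$. Bound the second by Cauchy--Schwarz, using $\sum_{i,k}\|\partial_{kj}(N_a)_{ik}\|_2^2=O(1/n)$, which holds by symmetry in $j$. We get $\|N_aH\|_2=\tO(n^{-1/2})\|H\|_2$. So we may again pass to $\Phi_a,\Phi_b$.

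Let $B=F$, or let $B=H$ and $(a,b)\ne(0,0)$. Then
\[
\E\ip H{\Phi_aB\Phi_b}=\E\sum_{i\ne j}h_{ij}\,\partial_{ij}(\Phi_aB\Phi_b)_{ij}.
\]
We expand the derivative. Call a term \emph{negligible} if it is $\tO(n^{-1/2})\|H\|_2\|B\|_2$. Note that $\varrho_{jj}=\sum_iW_{ij}h_{ij}$, and that row $i$ of $\partial_{ij}\Phi_a$ has norm $\tO(n^{-1/2})$.
\begin{itemize}
\item Only $\Phi_a$ is differentiated. By Lemma~\ref{lem:const}(3), we get $\E\sum_j\varrho_{jj}(\Phi_{a-1}B\Phi_b)_{jj}$ and a negligible term. The former is $O(\|\varrho\|_2\|B\|_2)$. The case of $\Phi_b$ is symmetric.
\item Both $\Phi_a$ and $\Phi_b$ are differentiated, and $B$ is not. This is negligible by the bound on rows, since $\sum_i\|\Theta_b^{(i)}B\|_F^2=\tO(\|B\|_F^2)$ by Lemma~\ref{lem:const}(3).
\item $B=H$ is differentiated together with $\Phi_a$ or $\Phi_b$. This is negligible by the bound on rows, since $\sum_e\|\partial_eH\|_2^2=\tO(\|H\|_2^2)$.
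\item Only $B=H$ is differentiated. Write $e=ij$, $f=kl$ and $\mathcal G_{ef}=(\Phi_a)_{ik}(\Phi_b)_{lj}$. We get $\sum_{e,f}\E[h_e\mathcal G_{ef}\partial_eH_f]$. As $\mathcal G_{ef}=\tO(n^{-1/2})$, the terms in which $e$ and $f$ are the same pair are negligible. For the others, $\partial_eH_f=A_f\partial_eh_f$, and integrating by parts gives $\E[\partial_f(h_e\mathcal G_{ef})\,\partial_eh_f]$. Lemma~\ref{lem:const}(1) gives $\sum_f(\partial_f\mathcal G_{ef})^2=\tO(1/n)$. So the sum is negligible by Cauchy--Schwarz.\qedhere
\end{itemize}
\end{proof}

\subsection{The inequality}

Fix a smooth function $q:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-0.002]$ and $0$ on $[-0.001,\infty)$. Let $\tilde q$ be a polynomial that approximates $q$ closely on a fixed interval containing the spectrum of $Z_0$ with overwhelming probability. For a symmetric matrix $B$ and a large constant $C'$, define
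\[
\cL B=\Big(B_{\bar E\cup\diag},\ \ \tilde q(Z_0)B,\ \ Bu,\ \ \tr B/\sqrt n,\ \ C'\diag(Z_0B)\Big).
\]
A \emph{target} is a tuple $\mathbf t=(F_{\bar E\cup\diag},0,0,0,C'\omega)$, where $F$ is a deterministic symmetric matrix and $\omega$ is a deterministic diagonal matrix.

\begin{lemma}\label{lem:main}
There is an absolute constant $c>0$ such that the following holds if $\tilde q$ is within $c$ of $q$ and $C'=C'(\xi_0)$ is large enough. For large $n$, every target $\mathbf t$ and every symmetric polynomial matrix $B$ of degree $O(\log n)$ satisfy
\[
\|\cL B-\mathbf t\|_2\ge c\|B\|_2 .
\]
\end{lemma}

\begin{proof}
Suppose that $\|B\|_2=1$ and $\|\cL B-\mathbf t\|_2<c$. We write $\approx$ and $\lesssim$ for relations that hold up to an error $O(c)$, with an absolute implied constant. We apply Lemma~\ref{lem:moments} with $\eta=c$, and take $C'$ large compared with the constants obtained from it.

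\emph{Decomposition.} Write $B=H+N$, where $H=A\circ h$ is fresh, $h_e=\partial_eB_e$, and $N_e$ does not depend on $A_e$. The diagonal of $B$ is included in $N$. The matrix $N$ is orthogonal to all fresh matrices. On a non-edge, $B_e=N_e-h_e$. So the first component of $\cL$ gives $N\approx h+F$.

With overwhelming probability $(Z_0^2)_{jj}=1+o(1)$ for all $j$, by Lemma~\ref{lem:const}(2). Hence $\|\omega\|_F\le2$. Let $\kappa$ be the diagonal matrix with $\kappa+\bar\kappa I=\omega$, where $\bar\kappa=\tr\kappa/n$. Put
\[
H_1=\kappa Z_0+Z_0\kappa,\qquad H_2=H-H_1,\qquad x=\|H_1\|_2,\qquad y=\|H_2\|_2 .
\]
Both $H_1$ and $H_2$ are fresh. We have
\[
(Z_0H_1)_{jj}=(Z_0^2)_{jj}\,\omega_{jj}+\sum_i(Z_0)_{ij}^2(\kappa_{ii}-\bar\kappa).
\]
By exchangeability, the last sum has second moment $O(n^{-2})$. So $\|\diag(Z_0H_1)-\omega\|_2=o(1)$. Also $\|\diag(Z_0N)\|_2=o(1)$, by~\eqref{eq:skor}. Therefore $\|\diag(Z_0H_2)\|_2\le c/C'+o(1)$. In particular $\E\ip{H_1}{H_2}\approx0$, and Lemma~\ref{lem:moments}(2) applies to $H_2$ with error $O(c)$.

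Let $F_0=\E B=\E N$. By the third and fourth components of $\cL$, there is a deterministic symmetric $F_1\approx F_0$ with $F_1u=0$ and $\tr F_1=0$. Put $f=\|F_1\|_F$.

For $i\ne j$ we have $\E W_{ij}\ge c_0/\sqrt n$ and $\E W_{ij}^2\le1/n$. So the variance of $W_{ij}$ is at most a fraction $1-c_0^2<0.28$ of its second moment. As $h=\kappa W+W\kappa+A\circ H_2$,
\[
\|N-\E N\|_2\approx\|h-\E h\|_2\le\sqrt{0.28}\,x+y .
\]
Using $(s+t)^2\le\frac{11}7s^2+\frac{11}4t^2$, we obtain
\begin{equation}\label{eq:Q}
1=\|F_0\|_F^2+\|H\|_2^2+\|N-\E N\|_2^2\ \lesssim\ Q:=f^2+1.44x^2+3.75y^2 .
\end{equation}

\emph{A test matrix.} Let $\Psi=F_1+1.44H_1+3.75H_2$. Then $\E\ip B\Psi\approx Q$. Let $\pi=1-q$, evaluated at $Z_0$. The second component of $\cL$ gives $B\approx\pi B\pi$. Hence
\begin{equation}\label{eq:test}
Q\approx\E\ip B{\pi\Psi\pi}\le\|\pi\Psi\pi\|_2 .
\end{equation}

Since $\mu(\pi^2)<0.501$, Lemma~\ref{lem:moments} gives $\|\pi F_1\pi\|_2^2\lesssim0.252f^2$ and $\|\pi H_2\pi\|_2^2\lesssim0.252y^2$. It also shows that $\pi H_2\pi$ is orthogonal to $\pi F_1\pi$ and to $\pi H_1\pi$, up to $O(c)$.

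Part 1 of the same lemma, applied to $\kappa$, gives
\[
x^2\approx\int(s+t)^2\,d\nu,\qquad\|\pi H_1\pi\|_2^2\approx\int\pi(s)^2\pi(t)^2(s+t)^2\,d\nu .
\]
Here $\nu$ is $\|\kappa-\bar\kappa I\|_F^2\,\mu\otimes\mu$, plus $n\bar\kappa^2$ times the copy of $\mu$ on the diagonal $s=t$. This measure is invariant under $(s,t)\mapsto(-s,-t)$, and its mass is at most $\frac12\int(s+t)^2d\nu$. On the support of $\pi(s)\pi(t)$ we have $s+t\ge-0.004$. So $\|\pi H_1\pi\|_2^2\lesssim0.501x^2$.

By Cauchy--Schwarz,
\[
\|\pi\Psi\pi\|_2^2\lesssim(0.252+1.44\cdot0.501)(f^2+1.44x^2)+3.75^2\cdot0.252\,y^2\le0.98\,Q .
\]
Together with~\eqref{eq:test}, this gives $Q\lesssim0.98$. For small $c$ this contradicts~\eqref{eq:Q}.
\end{proof}

We now remove the assumption that $B$ is a polynomial.

\begin{corollary}\label{cor:fixed}
Fix $\varepsilon>0$, and let $\mathbf t$ be a target with $\|F\|_F,\|\omega\|_F=O(1)$. Call a symmetric matrix $B$ a solution if $\|\cL B-\mathbf t\|\le\varepsilon$. Suppose that a solution exists with high probability. Then with probability at least $1/2$, all solutions have $\|B\|_F\le C\varepsilon$. The constant $C$ is absolute.
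\end{corollary}

\begin{proof}
Choose a constant $\Lambda\ge1$ with $\|\cL\|\le\Lambda$ with overwhelming probability, and let $\cN=I-\cL^*\cL/\Lambda^2$. The entries of $\cN$ are polynomials of constant degree. For $s=O(\log n)$, apply Lemma~\ref{lem:main} with $\mathbf t=0$ to $\cN^sB_0$, and sum over an orthonormal basis of matrices $B_0$. This gives
\[
\E\tr\cN^{2s+1}\le(1-c^2/\Lambda^2)\,\E\tr\cN^{2s}.
\]
As $0\preceq\cN\preceq I$ with overwhelming probability, also $\E\tr\cN^{2s+2}\le\E\tr\cN^{2s+1}+o(1)\,\E\tr\cN^{2s}$. Thus $\E\tr\cN^{2s}\le n^2(1-c^2/2\Lambda^2)^s$. Take $s$ to be a large multiple of $\log n$. By Markov's inequality, with high probability the least singular value of $\cL$ is at least $c/4$.

On this event, $\tilde B=\Lambda^{-2}\sum_{j<\log n}\cN^j\cL^*\mathbf t$ is within $o(1)$ of the least squares solution. Its residual is at most $\|\mathbf t\|$ whenever $\|\cL\|\le\Lambda$. Hence $\|\cL\tilde B-\mathbf t\|_2\le2\varepsilon$. Since $\tilde B$ has degree $O(\log n)$, Lemma~\ref{lem:main} gives $\|\tilde B\|_2\le2\varepsilon/c$. Finally, with high probability every solution is within $12\varepsilon/c$ of $\tilde B$.
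\end{proof}

\section{Matrices supported on the edges}\label{sec:structure}

Call a symmetric matrix \emph{$K$-admissible} if it vanishes on all non-edges outside $K\times K$. The statements in this appendix hold simultaneously for all $K$ with $|K|\le\sqrt n$. The constants $C$ are absolute.

\begin{lemma}\label{lem:sparse}
For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that with high probability the following holds. Let $Y$ be $K$-admissible with $\|Y\|_F=1$ and $|\tr Y|\le\varepsilon\sqrt n$. Suppose that $q(Z_0)Y$ is within $\varepsilon$ of a matrix of rank at most $\sqrt n$. Then $Y$ is within $C\varepsilon$ of a symmetric matrix with at most $n^{2-\gamma}$ nonzero entries.
\end{lemma}

\begin{proof}
We isolate a part of $Y$ that has a short description, and treat it as a target. Take $\tilde q$ also within $\varepsilon$ of $q$.

By the pigeonhole principle, there is $\gamma\in\{4^{-j}:1\le j\le\lceil2/\varepsilon^2\rceil\}$ with two properties. The squared eigenvalues of $Y$ in $(n^{-1+\gamma/4},n^{-1+\gamma}]$ sum to at most $\varepsilon^2$. So do the squared entries in $(n^{-2+\gamma/4},n^{-2+\gamma}]$. Split $Y$ accordingly into large, medium and small parts, in two ways:
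\[
Y=L_1+L_2+B\ \text{ (by eigenvalues)},\qquad Y=Y_1+Y_2+Y_3\ \text{ (by entries)}.
\]
We include the diagonal and $K\times K$ in $Y_1$. Then $Y_1$ has $O(n^{2-\gamma})$ nonzero entries, $L_1$ has rank at most $n^{1-\gamma}$, and $\|L_2\|_F,\|Y_2\|_F\le\varepsilon$. The matrix $Y_3$ is supported on the edges. It suffices to prove $\|Y_3\|_F\le C\varepsilon$, and then to take half of the smallest possible value of $\gamma$.

Since $\|B\|\le n^{-1/2+\gamma/8}$, we have $\|Bu\|=o(1)$. Next, $q(Z_0)B$ is within $\varepsilon$ of rank $\sqrt n$, and has operator norm $o(n^{-1/4})$. So $\|q(Z_0)B\|_F\le\varepsilon+o(1)$. Also $|\tr B|\le(\varepsilon+o(1))\sqrt n$.

Let $F$ and $\omega$ be $Y_1-L_1$ and $\diag(Z_0B)$, rounded to nets of precision $1/n$. Then $B-F$ is within $3\varepsilon$ of $Y_3$. There are at most $\exp(O(n^{2-\gamma}\log n))$ choices for $(F,\omega)$.

Suppose that, along a subsequence, a matrix $Y$ with $\|Y_3\|_F>C\varepsilon$ exists with probability bounded away from $0$. Then some fixed $(\gamma,F,\omega)$ occurs on a set $\mathcal S$ of inputs of measure at least $\exp(-O(n^{2-\gamma}\log n))$. We may assume that these inputs satisfy Lemma~\ref{lem:const}. By the bounded differences inequality, with high probability a random $A$ differs from some $A'\in\mathcal S$ in at most $m=n^{2-\gamma/2}\log n$ pairs.

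Take $B$ and $Y_3$ from $A'$. The squared entries of $Y_3$ on the differing pairs sum to at most $2mn^{-2+\gamma/4}=o(1)$. Moreover,
\[
\|Z_0(A)-Z_0(A')\|_F\,\|B\|=\tO(n^{1/2-\gamma/4}\,n^{-1/2+\gamma/8})=o(1).
\]
So for the input $A$, and the fixed target given by $(F,\omega)$, we have $\|\cL B-\mathbf t\|\le10\varepsilon$. By Corollary~\ref{cor:fixed}, with probability at least $1/2-o(1)$ we get $\|B\|_F\le C''\varepsilon$, with $C''$ absolute. In that case $F$ is within $(C''+3)\varepsilon$ of $-Y_3$.

Fix one matrix $Y_3^*$ that arises in this way. With probability at least $1/2-o(1)$, it is within $2(C''+3)\varepsilon$ of a matrix $Y_3$ that has norm $o(1)$ on $\bar E$. But $Y_3^*$ is fixed and its entries are $o(1)$. So with high probability $\|(Y_3^*)_{\bar E}\|_F^2=\frac12\|Y_3^*\|_F^2+o(1)$. For large $C$ this is a contradiction.
\end{proof}

\begin{lemma}\label{lem:rank}
Fix $\varepsilon$. With high probability the following holds. If $Y$ is as in Lemma~\ref{lem:sparse}, and $q(Z_0)Y$ is within $\varepsilon$ of rank $\rho=n^{o(1)}$, then $Y$ is within $C\varepsilon$ of a symmetric matrix of rank $O(\rho/\varepsilon^4)$.
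\end{lemma}

\begin{proof}
By Lemma~\ref{lem:const}(4), $\|q(Z_0)x\|\ge\|x\|/2$ for all $x$ with at most $n^{1-\gamma/4}$ nonzero entries. The column selection theorem of~\cite{FKV04} states the following. If a matrix $M$ is within $\epsilon$ of rank $\rho$, then some $s$ of its columns span a subspace on which the projection of $M$ is within $\epsilon+\sqrt{\rho/s}\,\|M\|_F$ of $M$.

Let $N$ have at most $n^{1-\gamma/2}$ nonzero entries in each column. Suppose that $\|N\|_F\le C$ and that $q(Z_0)N$ is within $C\varepsilon$ of rank $\rho'=n^{o(1)}$. Apply column selection to $q(Z_0)N$ with $s=\lceil\rho'/\varepsilon^2\rceil$. Let $N'$ be the corresponding combination of $s$ columns of $N$. The columns of $N-N'$ have at most $n^{1-\gamma/4}$ nonzero entries. Therefore $\|N-N'\|_F\le2\|q(Z_0)(N-N')\|_F\le C\varepsilon$.

Let $Y_1$ be the sparse matrix from Lemma~\ref{lem:sparse}. Let $U$ index its columns with more than $n^{1-\gamma/2}$ nonzero entries, so that $|U|\le n^{1-\gamma/2}$. Apply the previous paragraph first to $N_1=Y_1P_{U^c}$. Then apply it to $P_UY_1P_U=Y_1-N_1-N_1^TP_U$. Finally, symmetrize.
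\end{proof}

For a set $T$, let $\Omega(T)=(T\times[n])\cup([n]\times T)\cup(K\times K)$.

\begin{lemma}\label{lem:rows}
With high probability the following holds. Let $L$ be symmetric of rank $\rho$ with $\|L\|_F\le1$. Let $\eta\in(0,1)$ and $\rho/\eta\le n^{1/10}$. Then there is $T$ with $|T|\le\rho^3\eta^{-4}\log^2n$ such that
\[
\|L-L_{\Omega(T)}\|_F\le2\|L_{\bar E\setminus K^2}\|_F+\eta .
\]
\end{lemma}

\begin{proof}
Write $L=\sum_t\lambda_tv_tv_t^T$ with orthonormal $v_t$. Let $\tau=\eta^2/(\rho\log n)$. Let $T$ be the set of coordinates in which some $v_t$ exceeds $\tau$ in absolute value. Let $N$ be the restriction of $L$ to $(T^c\setminus K)\times T^c$. Then $\|L-L_{\Omega(T)}\|_F^2\le2\|N\|_F^2$, and
\[
\|N\|_F^2=\ip N{A\circ N}+2\|N_{\bar E}\|_F^2+\|\diag N\|_F^2 .
\]
The last term is at most $\rho\tau^2$.

The first term is $\sum_{s,t}\lambda_s\lambda_t\,x_{st}^TAy_{st}$, where $x_{st}$ and $y_{st}$ are restrictions of $v_s\circ v_t$. These vectors have $\ell_1$ norm at most $1$ and entries at most $\tau^2$. So they are convex combinations of vectors with $m=\lfloor\tau^{-2}\rfloor$ entries equal to $\pm1/m$. Hoeffding's inequality and a union bound give $|x_{st}^TAy_{st}|\le C\tau\sqrt{\log n}$. Hence the first term is at most $C\rho\tau\sqrt{\log n}=o(\eta^2)$.
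\end{proof}

We now iterate these lemmas, and pass from $Z_0$ to $Z$.

\begin{proposition}\label{prop:structure}
If $\delta$ is a small enough constant, then with high probability the following holds. Let $Y$ be $K$-admissible with $\|Y\|_F=1$ and $|\tr Y|\le r^{-200}\sqrt n$. Suppose that $q(Z)Y$ is within $r^{-200}$ of rank $r^{2000}$. Then there is $T\supseteq K$ with $|T\setminus K|\le n^{o(1)}$ and $\|P_{T^c}YP_{T^c}\|_F=O(r^{-200})$.
\end{proposition}

\begin{proof}
Let $\varepsilon$ be a small constant. Choose $\delta$ so that $\|q(Z)-q(Z_0)\|\le\varepsilon/2$. We construct admissible matrices $Y_0=Y,Y_1,\dots$ such that $q(Z)Y_t$ is within $r^{-200}$ of rank $\rho_t$, starting from $\rho_0=r^{2000}$.

Stop if $\|Y_t\|_F\le2r^{-200}/\varepsilon$. Otherwise $Y_t/\|Y_t\|_F$ satisfies the hypotheses of Lemma~\ref{lem:rank}. The trace condition persists because $Y-Y_t$ will have rank $n^{o(1)}$. So $Y_t$ is within $C\varepsilon\|Y_t\|_F$ of a symmetric matrix $L$ of rank $O(\rho_t)$. Lemma~\ref{lem:rows} gives a set $T_t$ of size $O(\rho_t^3\log^2n)$, such that $Y_t$ has norm at most $C\varepsilon\|Y_t\|_F$ outside $\Omega(T_t)$.

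Let $Y_t'$ agree with $Y_t$ on the rows and columns of $T_t$, agree with $L$ on $(K\setminus T_t)^2$, and vanish elsewhere. It is admissible and has rank $O(\rho_t^3\log^2n)$. Put $Y_{t+1}=Y_t-Y_t'$. Then $\|Y_{t+1}\|_F\le C\varepsilon\|Y_t\|_F$, and we may take $\rho_{t+1}=\rho_t^6$.

During $\lfloor\frac12\log\log n\rfloor$ steps (with natural logarithms), the ranks remain $n^{o(1)}$, since $\log6<2$. If $C\varepsilon\le e^{-401C_1}$, the norm falls to $O(r^{-200})$ within this number of steps. Let $T$ be the union of $K$ and all the sets $T_t$.
\end{proof}

\section{Stability of the optimum}\label{sec:stability}

Define
\[
X_1=\tfrac2{c_0}\Pi Z_+\Pi+\sqrt n\,uu^T,\qquad S_1=\tfrac2{c_0}\Pi Z_-\Pi,\qquad\bar X_1=S_1+\sqrt n\,uu^T .
\]
Replacing $G$ by $\bar G$ exchanges $X_1$ and $\bar X_1$. Since $\|Z\|=O(1)$, the projections change $Z_\pm$ by $O(1)$ in Frobenius norm, and $\ip{X_1}{S_1}=O(1)$. By Proposition~\ref{prop:Z}, the matrix $X_1-I$ has norm $o(r)$ on the diagonal and the non-edges. Likewise, $\bar X_1-I$ has norm $o(r)$ on the diagonal and the edges.

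If $\delta$ is small enough, then for all $|T|\le2\sqrt n$ and all $x$ supported on $T$,
\begin{equation}\label{eq:rip}
\|q(Z)x\|,\ \|q(Z)\Pi x\|\ge\|x\|/2,\qquad\|P_T(S_1-I)P_T\|\le1/20 .
\end{equation}
The first bounds follow from Lemma~\ref{lem:const}(4). For the last one, choose a smooth compactly supported $\phi$ with $|\phi(t)-t_-|\le10^{-3}(1+t^2)$. Apply the same lemma to $\phi$ and to $t^2$, and use $\mu(t_-)=c_0/2$. We now fix $\delta$ so that both~\eqref{eq:rip} and Proposition~\ref{prop:structure} hold.

\begin{corollary}\label{cor:linear}
With high probability, every symmetric $Y$ supported on the non-edges satisfies $\|Y\|_F\le\tO(1)\|Z_+Y\|_F$.
\end{corollary}

\begin{proof}
Let $\|Y\|_F=1$, and suppose that $\|q(-Z)Y\|_F\le r^{-200}$. Apply Proposition~\ref{prop:structure} to $\bar G$ with $K=\emptyset$. Then $YP_{T^c}$ is within $o(1)$ of a matrix whose columns are supported on $T$. So $\|YP_{T^c}\|_F=o(1)$, by~\eqref{eq:rip} for $\bar G$. By symmetry, $Y$ is within $o(1)$ of $P_TYP_T$. A second use of~\eqref{eq:rip} gives a contradiction. Finally, $q(-t)\le1000\,t_+$.
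\end{proof}

Let $K$ be a random set of size $k=o(\sqrt n)$, possibly empty. Let $R$ be the restriction of $\bar X_1-I$ to the diagonal, the edges and $K\times K$. Since $\|\bar X_1\|_F^2=O(n)$, the off-diagonal part of $\bar X_1$ on $K\times K$ has expected squared norm $O(k^2/n)$. So $\|R\|_F\le r$ with high probability. Define $\ell(H)=\ip H{S_1-R}$.

If $X$ is feasible for $G_K$, then $\ip X{\bar X_1}=n+\ip XR$. Hence its value $\theta$ satisfies
\begin{equation}\label{eq:identity}
\sqrt n\,\theta=n+\ip{X_1}R-\ell(X-X_1)+O(1).
\end{equation}

\begin{lemma}\label{lem:growth}
Let $\lambda=r^{1000}$. With high probability, every $X$ that is feasible for $G_K$ and has $\|X-X_1\|_F\ge\lambda$ satisfies $\ell(X-X_1)\ge\|X-X_1\|_F/4$.
\end{lemma}

\begin{proof}
Move $X$ towards $X_1$ until $H=X-X_1$ has norm exactly $\lambda$. Then $X\succeq0$, the matrix $H$ has norm at most $r$ on $\bar E\setminus K^2$, and $|\tr H|\le r\sqrt n$. Suppose that $\ell(H)<\lambda/4$. Then $g:=\ip X{S_1}\le2r\lambda$.

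Write $X_0=\Pi X\Pi$ and $q=q(Z)$. Note that $qZ_+=0$, and that $\tr(qX_0q)\le Cg$ because $q(t)^2\le Ct_-$. For a large number $\Lambda$, let $L_\Lambda$ be the part of $X_0$ with eigenvalues above $\Lambda$. Since $\|\Pi X_1\Pi\|=O(1)$,
\begin{equation}\label{eq:spikes}
\operatorname{rank}L_\Lambda\le4\lambda^2/\Lambda^2,\qquad\|q(X_0-L_\Lambda)\|_F^2\le C\Lambda r\lambda .
\end{equation}

\emph{Step 1: $H$ lies on few rows and columns.} Take $\Lambda=\sqrt\lambda$. By~\eqref{eq:spikes}, $qH$ is within $r^{-240}\lambda$ of rank $4\lambda+4$. Apply Proposition~\ref{prop:structure} to the admissible part of $H$, normalized. We get $T\supseteq K$ with $|T|=o(\sqrt n)$ and $\|P_{T^c}HP_{T^c}\|_F=O(r^{-200}\lambda)$.

\emph{Step 2: $H$ lies on $T\times T$.} Let $P$ project onto the vectors that vanish on $T$ and are orthogonal to $u$. Then $\|PXP\|=O(r^{-200}\lambda)$. As $X\succeq0$,
\[
\|q\Pi XP\|_F^2\le\tr(qX_0q)\,\|PXP\|=O(r^{-199}\lambda^2).
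\]
Also $\|q\Pi X_1P\|_F=O(1)$. By Step 1 and~\eqref{eq:rip}, $\|HP\|_F=O(r^{-99}\lambda)$. So, up to this error, each row of $H_{T\times T^c}$ is constant. But $H$ nearly vanishes on the non-edges, which make up at least a third of each such row. Therefore $\|H-H_{T\times T}\|_F=O(r^{-99}\lambda)$.

\emph{Step 3: $H$ is nearly positive semidefinite.} Let $L=L_\Lambda$ with $\Lambda=r^{-50}\lambda$. By Step 2, $X_0$ is within $O(r^{-99}\lambda)$ of $\Pi X_1\Pi+H_{T\times T}$. Hence every unit eigenvector of $L$ with a nonzero eigenvalue has norm $O(r^{-49})$ outside $T$. Also $\|P_{T^c}L\|_F=O(r^{-99}\lambda)$. Now~\eqref{eq:rip} and~\eqref{eq:spikes} give
\[
\|H-L\|_F\le r^{-24}\lambda,\qquad g\ge\ip L{S_1}\ge0.9\tr L .
\]
In particular, $(1-o(1))\lambda\le\tr L\le3r\lambda$.

\emph{Step 4: the residual cannot compensate.} By the bound on $\tr L$, the matrix $H$ is within $O(r^{-2}\lambda)$ of rank $r^6$. Lemma~\ref{lem:rows} with $\eta=r^{-2}$ gives a set $T_1$ with $|T_1|\le r^{28}$, such that $H$ has norm $O(r^{-2}\lambda)$ outside $\Omega=\Omega(T_1)\cap(T\times T)$.

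Let $\Xi=(\bar X_1-I)_\Omega$. By~\eqref{eq:rip} and $|T|=o(\sqrt n)$, we have $\|P_T(\bar X_1-I)P_T\|\le0.1$. The set $\Omega$ is a disjoint union of three rectangles, so $\|\Xi\|\le0.3$. Also $\|\Xi\|_F\le\sqrt{2|T_1|}+r\le r^{15}$. On $\Omega$, the matrices $R$ and $\Xi$ differ only on $\bar E\setminus K^2$. Thus
\[
\ip HR=\ip H\Xi+o(\lambda)=\ip L\Xi+o(\lambda)\le0.3\tr L+o(\lambda).
\]
It follows that $\ell(H)\ge0.6\tr L-o(\lambda)>\lambda/4$, a contradiction.
\end{proof}

For a certificate $M$, define its \emph{slack} $S$ and the matrix $y$ by
\[
S=(\lambda_1(M)I-M)/\sqrt n\succeq0,\qquad y=S+J/\sqrt n .
\]
The matrix $y$ vanishes on the edges. For every $X\succeq0$ with trace $n$, expanding $\ip XS$ gives
\begin{equation}\label{eq:duality}
0\le\ip XS=\sqrt n\,\big(\lambda_1(M)-\ip JX/n\big)+\sum_{i\ne j}X_{ij}y_{ij}.
\end{equation}

\begin{proposition}\label{prop:stability}
Let $k=o(\sqrt n)$. With high probability the following hold.
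\begin{enumerate}
\item $\bt(G)\bt(\bar G)\le n+\tO(1)$, $\ \bt(G)=\sqrt n+\tO(1)$, and $\bt(G_K)\le\bt(G)+\tO(n^{-1/2})$.
\item Every matrix that is feasible for $G_K$ and has value at least $\bt(G)-\tO(n^{-1/2})$ is within $\tO(1)$ of $X_1$.
\item Every certificate for $G$ with $\lambda_1\le\bt(G)+\tO(n^{-1/2})$ has slack within $\tO(1)$ of $S_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t$ be $\ip{X_1}R$ for $K=\emptyset$, and let $\bar t$ be the same quantity for $\bar G$. Then $|t|=O(r\sqrt n)$. Including $K$ changes $t$ by at most $r^2$, since $X_1$ is small on the non-edges. Every off-diagonal pair is an edge of exactly one of $G$ and $\bar G$. So
\[
t+\bar t=\ip{X_1}{\bar X_1}-n+\sum_i\big((X_1)_{ii}-1\big)\big((\bar X_1)_{ii}-1\big)=O(r^2).
\]

Let $X$ be feasible for $G_K$. If $\|X-X_1\|_F\le\lambda$, then $\ell(X-X_1)\ge-r\lambda-O(1)$, because $\ip X{S_1}\ge0$. Otherwise $\ell(X-X_1)\ge0$, by Lemma~\ref{lem:growth}. So~\eqref{eq:identity} gives
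\[
\sqrt n\,\bt(G)\le\sqrt n\,\bt(G_K)\le n+t+\tO(1),\qquad\sqrt n\,\bt(\bar G)\le n-t+\tO(1).
\]
By~\eqref{eq:lovasz}, the last bound implies $\sqrt n\,\bt(G)\ge n+t-\tO(1)$. This proves part 1.

For $X$ as in part 2, equation~\eqref{eq:identity} now gives $\ell(X-X_1)\le\tO(1)$, and Lemma~\ref{lem:growth} applies.

For part 3, the matrix $(\sqrt n/\lambda_1)\,y$ is feasible for $\bar G$. Its value is at least $n/\lambda_1\ge\bt(\bar G)-\tO(n^{-1/2})$. By part 2 for $\bar G$, it is within $\tO(1)$ of $\bar X_1$. Finally, $\sqrt n/\lambda_1=1+\tO(n^{-1/2})$ and $\|\bar X_1\|_F=O(\sqrt n)$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

Call $G$ \emph{good} if it satisfies the high probability statements proved above, with $K=\emptyset$. For each good $G$, fix an optimal feasible matrix $X$ and an optimal certificate, with the associated matrices $S$ and $y$.

\subsection{The value and the certificate}

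\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
A certificate for $G_K$ is also a certificate for $G$. Combine parts 1 and 3 of Proposition~\ref{prop:stability}. Then use $2/c_0=3\pi/4$ and $\|Z-Z_*\|_F=\tO(1)$. The semicircle law follows from Proposition~\ref{prop:abs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}(1)]
Since $G$ and $\bar G$ have the same distribution, Proposition~\ref{prop:stability}(1) gives a number $m_0=\sqrt n+\tO(n^{-1/2})$ such that $G$ is good and $\bt(G)\le m_0$ with probability at least $1/3$.

For good $G$, Propositions~\ref{prop:Z} and~\ref{prop:stability} show that the off-diagonal entries of $X$ and of $y$ have $\ell_4$ norm at most some $\Lambda=\tO(1)$. Let $\mathcal E$ be the event that $G$ is good and $\bt(G)\ge m_0+\Lambda^2n^{-1/2}\log n$. Suppose that $\PP[\mathcal E]\ge1/n$.

We use Marton's coupling~\cite{Mar96}. Let $A'$ be conditioned on $\mathcal E$, and let $b_e$ be the mean of $A'_e$ given the earlier coordinates. Couple each coordinate optimally with a uniform sign $A_e$. Then $\PP[A_e\ne A_e'\mid A']\le|b_e|$ and $\PP[A_e\ne A_e'\mid A]\le\E[|b_e|\mid A]$. The chain rule for relative entropy gives $\sum_e\E b_e^2\le2\log n$.

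When $G$ is good, apply~\eqref{eq:duality} to the optimal matrix $X'$ of $G'$:
\[
\sqrt n\,(\bt(G')-\bt(G))\le\sum_{e:\,A_e\ne A'_e}\big((X'_e)^2+y_e^2\big).
\]
Take expectations over the event that $G$ is good and $\bt(G)\le m_0$. Condition on $A'$ in the first sum and on $A$ in the second. By Cauchy--Schwarz, $\frac13\Lambda^2\log n\le C\Lambda^2\sqrt{\log n}$, which is false for large $n$.

So $\bt(G)\le\sqrt n+\tO(n^{-1/2})$ with high probability. The same bound for $\bar G$, together with~\eqref{eq:lovasz}, gives the lower bound. The claim about $G_K$ follows from Proposition~\ref{prop:stability}(1).
\end{proof}

\subsection{Random edges versus a planted clique}

Let $G^+$ be obtained from $G$ by adding each non-edge independently with probability $p=1/(n\log n)$. Then $G^+\sim G_{n,(1+p)/2}$. The relative entropy from $G_{n,1/2}$ is $O(n^2p^2)=o(1)$. So the total variation distance between $G^+$ and $G$ is $o(1)$.

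\begin{lemma}\label{lem:sprinkle}
There is an absolute constant $C_2$ such that, with high probability, $\bt(G^+)-\bt(G)\ge n^{-1/2}\log^{-C_2}n$.
\end{lemma}

\begin{proof}
Fix a good $G$. Let $g=\sqrt n(\bt(G^+)-\bt(G))$, and assume that $g\le1$. Let $S^+$ be the slack of an optimal certificate for $G^+$. By~\eqref{eq:duality}, $\ip XS=0$ and $\ip X{S^+}=g$. The matrix
\[
Y=S^+-S-(g/n)I
\]
is supported on the non-edges of $G$, and equals $-y$ on the added edges. By Proposition~\ref{prop:stability}(3), both $\|Y\|_F$ and $\|S^+\|$ are $\tO(1)$.

The entries of $y$ sum to at least $n^{3/2}$, its trace is $O(n)$, and $\|y\|_F^2=O(n)$. By Cauchy--Schwarz, at least $cn^2$ non-edges have $y_e\ge1/(2\sqrt n)$. Let $\sigma$ be the $0/1$ adjacency matrix of the added edges among these. With high probability $\|\sigma\|_F^2=\Theta(n/\log n)$. Also
\begin{equation}\label{eq:lower}
|\ip Y\sigma|\ge\|\sigma\|_F^2/(2\sqrt n).
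\end{equation}

By Corollary~\ref{cor:linear} and duality, there is a linear map $\cB$ of norm $\tO(1)$, depending only on $G$, such that
\[
\ip Y\sigma=\ip{\tfrac2{c_0}Z_+Y}{\cB\sigma}
\]
for all symmetric $Y$ supported on the non-edges.

Let $\hat X$ be $X$ with its eigenvalues clipped at $\|\frac2{c_0}Z_+\|=O(1)$. The same clipping changes $X_1$ only in the direction $u$. So Proposition~\ref{prop:stability}(2) gives $\frac2{c_0}Z_+=\hat X+N$ with $\|N\|_F=\tO(1)$. We have $\hat XS=0$, and $\|\hat XS^+\|_F^2\le\|S^+\|\|\hat X\|\,g$. Hence $\|\hat XY\|_F=\tO(\sqrt g)$, and
\[
|\ip Y\sigma|\le\tO(\sqrt g)\,\|\sigma\|_F+\tO(1)\,\|N\cB\sigma\|_F .
\]

The map $\sigma\mapsto N\cB\sigma$ depends only on $G$. It has operator norm $\tO(1)$ and Hilbert--Schmidt norm $\tO(\sqrt n)$. Averaging over the added edges, $\E\|N\cB\sigma\|_F^2\le\tO(pn+p^2n^2)=\tO(1)$. So with high probability the last term is $\tO(1)$, which is negligible in~\eqref{eq:lower}. We conclude that $\|\sigma\|_F/\sqrt n\le\tO(\sqrt g)$. This proves the lemma.
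\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}(2)]
Let $I$ be an interval of length less than $n^{-1/2}\log^{-C_2}n$, with right end $t$. By Lemma~\ref{lem:sprinkle},
\[
\PP[\bt(G)\in I]\le\PP[\bt(G)\le t]-\PP[\bt(G^+)\le t]+o(1).
\]
The right side is $o(1)$ by the total variation bound, uniformly in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planted}]
Let $X^K$ be optimal for $G_K$, and let $\Omega$ be the set of non-edges of $G$ inside $K$. The matrix $X$ vanishes on $\Omega$. By~\eqref{eq:duality},
\[
\sqrt n\,(\bt(G_K)-\bt(G))\le\ip{X^K}{y_\Omega}\le\|X^K-X\|_F\,\|y_\Omega\|_F .
\]
The first factor is $\tO(1)$ with high probability, by Proposition~\ref{prop:stability}(2). Since $K$ is independent of $y$, the second factor has mean square at most $(k/n)^2\|y\|_F^2=O(k^2/n)$. Thus, with high probability,
\[
\bt(G_K)-\bt(G)\le n^{-1/2}\cdot\tO(k/\sqrt n).
\]
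If $k\le\sqrt n/\log^Cn$ with $C$ large enough, this is below the bound of Lemma~\ref{lem:sprinkle}. So with high probability $\bt(G)\le\bt(G_K)\le\bt(G^+)$. For every $t$, it follows that
\[
\PP[\bt(G^+)\le t]-o(1)\le\PP[\bt(G_K)\le t]\le\PP[\bt(G)\le t].
\]
The two outer probabilities differ by $o(1)$, uniformly in $t$.
\end{proof}

\end{document}
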